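# The Asymptotically Sharp Inner Loop Length for a Scheduled Distributed Least Squares Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Martinez compute least squares (LS) solutions over a bandwidth-limited network with two nested loops: a schedule selects a block of unknowns, and a consensus loop updates it. Their guarantees assume that this inner loop is exact or has uniformly bounded error. We determine how long it has to run. Fix a connected graph and a block size, schedule $q$ blocks cyclically, and consider matrices $A$ of full column rank with orthonormal columns inside each block and $\|A\|^2\le K$. Let $s^*$ be the least number such that every inner loop length $s\ge s^*$ guarantees convergence. We prove that
$$s^*=(2+o(1))\,\frac{\ln (K\ln q)}{\ln(1/\rho)}\qquad(q\to\infty),$$
uniformly in $1\le K\le q$, where $\rho$ is the worst-case convergence factor of the inner loop. The lower bound comes from exponentially divergent runs. These exist even when all columns of $A$ are orthonormal, a case that the ideal algorithm solves in one sweep. The upper bound gives exact convergence, however small the least singular value of $A$ is.

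*Keywords:* Distributed least squares, nested iterations, lower bounds, triangular truncation.

## 1. Introduction

When the rows of a large system of linear algebraic equations are spread over a network, an estimate of the solution may be too long to fit in one message. A natural remedy is to let the agents agree on one block of unknowns at a time. Iterative agreement is only asymptotic, so an implementation must decide when to move on to the next block. This work asks how early it can safely do so.

*Literature review:* Classical distributed solvers exchange whole estimates [1, 2]. Cyclic transmission of parts of the estimate was studied for consistent systems in [3]. For LS problems, Liu and Martinez [4] place the step-size-free method of [2] inside a block schedule. They prove exponential convergence under perfect consensus, and convergence to a neighborhood of the solution when all inner errors are assumed to be uniformly bounded. Their experiments use a fixed number of inner iterations, but their theorems do not say which numbers are safe. A later algorithm of Liu [5] converges exactly with a single loop, assuming a sufficiently small step size and a diagonalizable algorithm matrix.

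For a given system, it is classical that a convergent stationary iteration remains convergent when its subproblems are solved by sufficiently many inner steps [6]. In decentralized optimization with full-length messages, Ye et al. [7] show that a number of consensus rounds logarithmic in the condition number is sufficient for their method. On the negative side, cyclic updates can destabilize a primal-dual method, as in three-block ADMM [8]. None of these results gives a lower bound for the algorithm of [4].

We borrow two ideas from the analysis of centralized iterations. The first is the logarithmic norm of triangular truncation [9], which Oswald used to bound the speed of successive over-relaxation [10]. The second is the use of nearly parallel columns as a hard instance for cyclic coordinate descent [11]. In [10, 11] these effects slow down a convergent method. Here they decide whether the method converges at all.

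*Statement of contributions:* We study the algorithm of [4] with $s$ inner iterations per block, for a fixed graph, a fixed block size, and orthonormal columns inside each block. Our main result is a construction of divergent instances for the cyclic schedule (Theorem 2). A convergence theorem (Theorem 1) matches it, including the leading constant (Corollary 1). In particular, $s^*$ has order $\ln q$ over all such matrices and order $\ln\ln q$ over matrices of condition number one. We also give an unnormalized example on a large ring of $l$ agents, each holding one row, in which every $s$ up to a constant times $l^4\ln l$ fails (Theorem 3).

Section 2 formulates the problem, and Section 3 recalls the algorithm and studies its inner loop. Section 4 proves the matching bounds. Section 5 contains the ring example, and Section 6 discusses what remains open.

*Notation.* Norms are Euclidean or induced, $\dagger$ is the pseudo-inverse, $\otimes$ is the Kronecker product, $\mathbf 1$ is the all-ones vector, and $\mathrm i=\sqrt{-1}$. The symbol $\top$ denotes transposition without conjugation. The graph $G$ is undirected and connected, with $l\ge2$ vertices, neighbor sets $\mathcal N_i$ and degrees $d_i$. For block size $k$, we write $D$, $W$ and $L=D-W$ for its degree, adjacency and Laplacian matrices, each tensored with $I_k$. We put $U=\mathbf 1\otimes I_k$ and $\mathcal Z=\ker U^\top=\operatorname{im}L$.

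## 2. Motivation and problem formulation

Let $A\in\mathbb R^{m\times n}$ have full column rank, and let $x^*$ be the LS solution of $Ax=b$. Agent $i$ holds the rows $A_i,b_i$. The $n=qk$ unknowns are split into $q\ge2$ consecutive blocks of size $k$, and $A_{ij}$ consists of the columns of $A_i$ in block $j$. A *sweep* visits each block once. The *cyclic schedule* repeats the sweep $1,\dots,q$, so it is spanning and periodic, as required in [4].

The inner loop is not invariant under scaling of the data, so a uniform answer requires a normalization. Let $\mathcal A(q,K)$ be the set of matrices of full column rank, with any number of rows per agent, such that
$$\sum_{i=1}^l A_{ij}^\top A_{ij}=I_k\quad(j=1,\dots,q),\qquad \|A\|^2\le K. \tag{1}$$
For $k=1$, the first condition says that the columns have unit length. In general it can be arranged by a change of variables inside each block. It implies $1\le\|A\|^2\le q$, so we take $1\le K\le q$. The class $\mathcal A(q,1)$ consists of the matrices with orthonormal columns, while $\mathcal A(q,q)$ contains arbitrarily ill-conditioned matrices.

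**Problem 1** (Safe inner loop length). *Fix $G$ and $k$. Find the least integer $s^*(q,K)$ with the following property. For every $s\ge s^*(q,K)$, every $A\in\mathcal A(q,K)$, every $b$ and every initialization, the algorithm of [4] with the cyclic schedule and $s$ inner iterations per block drives all estimates to $x^*$.*

## 3. The distributed algorithm

Agent $i$ stores an estimate $x^{(i)}\in\mathbb R^n$ and an auxiliary vector $y^{(i)}\in\mathbb R^n$. The initial estimates agree, and the initial auxiliary vectors are arbitrary. When block $j$ is scheduled, all agents perform the following update $s$ times:
$$\begin{aligned}
(d_iI+A_{ij}^\top A_{ij})x_j^{(i)+}+d_iy_j^{(i)+}&=d_ix_j^{(i)}+\sum_{i'\in\mathcal N_i}y_j^{(i')}+g_j^{(i)},\\
-d_ix_j^{(i)+}+d_iy_j^{(i)+}&=-\sum_{i'\in\mathcal N_i}x_j^{(i')}+d_iy_j^{(i)},
\end{aligned}\tag{2}$$
where
$$g_j^{(i)}=A_{ij}^\top\Big(b_i-\sum_{j'\ne j}A_{ij'}x_{j'}^{(i)}\Big).$$
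Both $x_j^{(i)}$ and $y_j^{(i)}$ are kept until the next visit. This is the iteration of [2], and solving it for the new states gives rule (5) of [4]. (We read the row factor $[\,I\ \ I\,]$ in formula (6) of [4] as $[\,I\ \ {-I}\,]$, which is what the Woodbury identity gives.) A run *diverges exponentially* if $\limsup_{t}\max_i\|x^{(i)}(t)-x^*\|^{1/t}>1$, where $t$ counts outer iterations.

By the normal equations, the vector $\big(A_{ij}^\top(b_i-A_ix^*)\big)_i$ lies in $\mathcal Z$, so it equals $Ly_j^*$ for some $y_j^*$. Then $(x^*,y^*)$ is an equilibrium for every $s$. Subtracting it reduces the analysis to $b=0$ and $x^*=0$.

Call $H=\operatorname{diag}(H_1,\dots,H_l)$ a *profile* if the $H_i$ are positive semidefinite $k\times k$ matrices with positive definite sum. Call it *normalized* if the sum is $I_k$. Block $j$ has the profile $H_i=A_{ij}^\top A_{ij}$. Stacking the agents' states for this block as $\xi=(x,y)$ turns (2) into
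$$F\xi^+=R\xi+\begin{bmatrix}g\\0\end{bmatrix},\qquad
F=\begin{bmatrix}D+H&D\\-D&D\end{bmatrix},\quad R=\begin{bmatrix}D&W\\-W&D\end{bmatrix}.$$
Both matrices have positive definite symmetric parts and are therefore invertible.

The matrix $F^{-1}R$ fixes each vector $(0,Ua)$, and such vectors never affect the estimates. We therefore work in
$$\mathcal X=\mathbb R^{lk}\times(\mathbb R^{lk}/\operatorname{im}U),$$
with the quotient norm. Let $M$ be the map induced by $F^{-1}R$ on $\mathcal X$, and let $P(x,y)=x$.

The equilibrium equations $Hx+Ly=g$, $Lx=0$ have a unique solution $Sg\in\mathcal X$. It satisfies
$$PS=U(U^\top HU)^{-1}U^\top,\qquad S\phi=(0,L^\dagger\phi)\quad(\phi\in\mathcal Z).$$
An inner loop of length $s$ is the map
$$\xi\mapsto Sg+M^s(\xi-Sg).\tag{3}$$

The next lemma is essentially due to [2]. We include its proof because the graphs there have self-loops.

**Lemma 1.** *For every profile $H$, the spectral radius $\rho_H$ of $M$ lies in $(0,1)$.*

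*Proof.* The map $M$ is invertible, so $\rho_H>0$. If $M\xi=\xi$, then $(R-F)\xi=F(0,Ua)$ for some $a$. The second row reads $Lx=DUa$, which forces $a=0$. Hence $\xi=S0=0$ in $\mathcal X$.

An eigenvector with eigenvalue $\lambda\ne1$ lifts to an eigenvector of $F^{-1}R$. Thus
$$\big((\lambda-1)D+\lambda H\big)x+(\lambda D-W)y=0,\qquad(\lambda-1)Dy=(\lambda D-W)x.\tag{4}$$
It follows that $x\neq0$ and
$$\big[(\lambda-1)^2D+\lambda(\lambda-1)H+(\lambda D-W)D^{-1}(\lambda D-W)\big]x=0.\tag{5}$$
For real $\lambda\ne1$ with $|\lambda|\ge1$, this matrix is positive definite, a contradiction.

For nonreal $\lambda$, multiplying (5) by $\bar x^\top$ gives a real quadratic equation. The product of its roots is
$$|\lambda|^2=\frac{\bar x^\top(D+WD^{-1}W)x}{\bar x^\top(2D+H)x}\le1,$$
because $WD^{-1}W\preceq D$. Equality requires $Hx=0$ and $x=x_++x_-$ with $Wx_\pm=\pm Dx_\pm$. Then (5) gives $x_+=0$. So $x$ changes sign across every edge, and $x^{(i)}=\pm a$ for a single vector $a$. Now $H_ia=0$ for all $i$, whence $a=0$, a contradiction. □

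The normalized profiles form a compact set. Taking maxima over this set, define
$$\rho=\max_H\rho_H\in(0,1),\qquad \varepsilon_s=\max_H\|M^s\|.$$
These numbers depend only on $G$ and $k$, and on $s$ in the second case. Compactness and the Cauchy integral formula give
$$\varepsilon_s=O(\tilde\rho^{\,s})\quad\text{for every }\tilde\rho>\rho.\tag{6}$$

For the lower bound, the slowest mode of the inner loop must show up as disagreement between the agents. Put $E_s=-PM^sS$. Call a normalized profile *generic* if every $H_i$ is positive definite and $d_1/\sum_id_i$ is not an eigenvalue of $H_1$. Generic profiles are dense among normalized profiles, so $\rho_H$ comes arbitrarily close to $\rho$ on them.

**Lemma 2.** *The matrices $E_s$ are symmetric for every profile. If $H$ is generic, there is $c_H>0$ such that every interval of $4lk+1$ consecutive positive integers contains an $s$ for which*
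$$|\phi^\top E_s\phi|\ge c_H\|M^s\|\quad\text{for some unit vector }\phi\in\mathcal Z.\tag{7}$$

*Proof.* Let $J=\operatorname{diag}(I,-I)$. The matrix $J(F-R)$ defines the symmetric bilinear form
$$\langle\xi,\xi'\rangle=x^\top Hx'+x^\top Ly'+y^\top Lx'.$$
It is nondegenerate on $\mathcal X$ by uniqueness of equilibria, and $\langle Sg,\xi\rangle=g^\top P\xi$. Since $JF$ is symmetric and $F^{-1}R=I-(JF)^{-1}J(F-R)$, the map $M$ is self-adjoint for this form. Consequently,
$$\langle M^rSg,\;M^{s}M^{r'}Sg'\rangle=-g^\top E_{s+r+r'}\,g'.\tag{8}$$
In particular, $E_s$ is symmetric.

Now let $H$ be generic. We claim that the vectors $M^rS\phi$, with $r\ge0$ and $\phi\in\mathcal Z$, span $\mathcal X$. Their orthogonal complement for the form is $M$-invariant, and each of its elements has $x\in\operatorname{im}U$. If this complement were nonzero, there would be a complex eigenvector with $x=Ua$. By (4), we would have $y=Ua$, $a\ne0$ and
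$$\lambda H_ia=2(1-\lambda)d_ia\quad\text{for all }i.$$
Summing over $i$ shows that $H_1a=(d_1/\sum_id_i)a$, contrary to genericity. This proves the claim.

By the Cayley–Hamilton theorem, we can choose a basis of $\mathcal X$ among these vectors with $r<2lk$. Nondegeneracy, (8) and polarization then bound $\|M^{s_0}\|$ by a constant times
$$\max_{s_0\le s\le s_0+4lk}\ \max_{\phi\in\mathcal Z,\ \|\phi\|=1}|\phi^\top E_s\phi|.$$
For $s$ in this range, $\|M^s\|$ is at most a constant times $\|M^{s_0}\|$. Neither constant depends on $s_0$. □

## 4. Convergence analysis

Both bounds come from one feedback loop. A change in the estimates reaches the local inputs $g^{(i)}$ through the triangular parts of the matrices $A_i^\top A_i$. The inner loop leaves a fraction of about $\rho^s$ of this change as disagreement. The disagreement then passes through the triangular parts a second time and perturbs the common estimate. We show that the resulting gain is at most of order $\varepsilon_s(K\ln q)^2$, and that this bound is nearly attained with a destabilizing phase.

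### 4.1. Exact convergence with a finite inner loop

The upper bound does not need a periodic schedule.

**Theorem 1.** *There is $c_0>0$, depending only on $G$ and $k$, with the following property. Let $A\in\mathcal A(q,K)$ have least singular value $\sigma$, and put $\Lambda=K\lceil\log_2q\rceil$. Suppose that $\varepsilon_s\Lambda^2\le c_0$. Then, for every $b$, every initialization and every sequence of sweeps, the error of each estimate after $\tau$ sweeps is $O(\gamma^{-\tau})$, where*
$$\gamma=\Big(1+\frac{\sigma^2}{8\Lambda^2}\Big)^{1/2}.$$

*Proof.* Take $b=0$. In this proof, time counts sweeps, and $\Delta a(\tau)=a(\tau)-a(\tau-1)$.

Let $T_i(\tau)$ be the strictly lower block triangular part of $A_i^\top A_i$ with respect to the order of sweep $\tau$. Put $T=\sum_iT_i$, so that $A^\top A=I+T+T^\top$. Repeated bisection writes a strictly triangular part as a sum of $\lceil\log_2q\rceil$ matrices, each a direct sum of submatrices of the original matrix. Hence $\|T_i\|,\|T\|\le\Lambda$.

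The inputs used by agent $i$ during sweep $\tau$ form the vector
$$g^{(i)}(\tau)=-T_i(\tau)x^{(i)}(\tau)-T_i(\tau)^\top x^{(i)}(\tau-1).\tag{9}$$
Since $T_i+T_i^\top$ does not depend on $\tau$,
$$\Delta g^{(i)}(\tau)=-T_i(\tau)\Delta x^{(i)}(\tau)-T_i(\tau-1)^\top\Delta x^{(i)}(\tau-1).$$

Let $e(\tau)$ collect the inner errors $\xi_j(\tau)-S_jg_j(\tau)$ of all blocks, and let $z=\sum_ig^{(i)}$. By (1), we have $PS_j=UU^\top$. Therefore $x^{(i)}=z+e^{(i)}$, where $e^{(i)}$ is agent $i$'s part of the $x$-component of $e$. Together with (3), this gives, for $\tau\ge3$,
$$\begin{aligned}
\|e(\tau)\|&\le\varepsilon_s\big(\|e(\tau-1)\|+c_S\|\Delta g(\tau)\|\big),\\
\|\Delta g(\tau)\|&\le\Lambda\big(\|\Delta x(\tau)\|+\|\Delta x(\tau-1)\|\big),\\
\|\Delta x(\tau)\|&\le\sqrt l\,\|\Delta z(\tau)\|+\|e(\tau)\|+\|e(\tau-1)\|,
\end{aligned}\tag{10}$$
where $c_S$ is the maximum of $\|S\|$ over normalized profiles.

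Summing (9) over $i$ shows that $z$ follows a perturbed Gauss–Seidel iteration:
$$(I+T)z(\tau)+T^\top z(\tau-1)=-w(\tau),\qquad\|w(\tau)\|\le\sqrt l\,\Lambda\big(\|e(\tau)\|+\|e(\tau-1)\|\big).\tag{11}$$
Thus $A^\top Az(\tau)=T^\top\Delta z-w$ and $A^\top Az(\tau-1)=-(I+T)\Delta z-w$. For $f=\|Az\|^2$, it follows that
$$\begin{aligned}
f(\tau)-f(\tau-1)&=-\|\Delta z\|^2-2w^\top\Delta z\le-\tfrac12\|\Delta z\|^2+2\|w\|^2,\\
\sigma^2f(\tau)&\le\|A^\top Az(\tau)\|^2\le2\Lambda^2\|\Delta z\|^2+2\|w\|^2.
\end{aligned}$$
Combining the two inequalities yields
$$\gamma^2f(\tau)-f(\tau-1)\le-\tfrac14\|\Delta z(\tau)\|^2+\tfrac94\|w(\tau)\|^2.\tag{12}$$

Write $[a]=\big(\sum_{\tau=3}^{\bar\tau}\gamma^{2\tau}\|a(\tau)\|^2\big)^{1/2}$, and let $O(1)$ denote terms bounded independently of $\bar\tau$. Multiplying (12) by $\gamma^{2\tau}$ and summing gives $[\Delta z]\le3[w]+O(1)$. Since $\gamma\le2$, the bounds (10) and (11) give in turn
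$$[w]\le3\sqrt l\,\Lambda[e]+O(1),\qquad[\Delta x]\le12l\Lambda[e]+O(1),$$
$$[e]\le\varepsilon_s\big(2+36c_Sl\Lambda^2\big)[e]+O(1).$$
With $c_0=1/(4+72c_Sl)$, the last coefficient is at most $1/2$. So $[e]$, $[w]$ and $[\Delta z]$ are bounded as $\bar\tau\to\infty$, and $e$, $w$ and $\Delta z$ are $O(\gamma^{-\tau})$. The same then holds for $z=(A^\top A)^{-1}(T^\top\Delta z-w)$ and for $x^{(i)}=z+e^{(i)}$. □

### 4.2. Divergence below the threshold

We begin with a test for divergence. Suppose that each $A_i^\top A_i$ is block circulant, so that its $(j,j')$ block is a matrix $V_{i,r}$ depending only on $r=j-j'\bmod q$. Put $V_r=\operatorname{diag}(V_{1,r},\dots,V_{l,r})$, and assume that $H=V_0$ is a profile. For complex $\zeta$ with $|\zeta|\ge1$, define
$$\begin{gathered}
u=1-\zeta^{-q},\qquad V=\sum_{r=1}^{q-1}V_r\zeta^{-r},\\
E=-P(I-\zeta^{-q}M^s)^{-1}M^sS,\qquad\Theta=I+(PS+uE)V.
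\end{gathered}\tag{13}$$

**Lemma 3.** *Suppose that $|\zeta|>1$, $\phi\in\mathcal Z$ and $E\phi\notin\operatorname{im}\Theta$. Take $b=0$ and initialize all variables at zero, except for $y_1=L^\dagger\phi$. Under the cyclic schedule, $\limsup_t\max_i\|x^{(i)}(t)\|^{1/t}\ge|\zeta|$. This does not require $A$ to have full column rank.*

*Proof.* Let $\xi(t)$ be the state of the block visited at outer iteration $t$, just after the visit. Let $\xi(j-q)$ be the initial state of block $j$. Then $\xi(1-q)=S\phi$, and $P\xi(t)=0$ for $t\le0$. For $t\ge1$,
$$g(t)=-\sum_{r=1}^{q-1}V_rP\xi(t-r),\qquad\xi(t)=Sg(t)+M^s\big(\xi(t-q)-Sg(t)\big).$$

Suppose that $P\xi(t)=O(a^t)$ with $1\le a<|\zeta|$. Then $g(t)=O(a^t)$, and $\xi(t)=O(a^t)$ by Lemma 1. So the series $\hat\xi=\sum_{t\ge1}\xi(t)\zeta^{-t}$ and $\hat g=\sum_{t\ge1}g(t)\zeta^{-t}$ converge. They satisfy
$$\hat g=-VP\hat\xi,\qquad(I-\zeta^{-q}M^s)(\hat\xi-S\hat g)=M^sS(\zeta^{-1}\phi-u\hat g).$$
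Eliminating $\hat g$ gives $\Theta P\hat\xi=-\zeta^{-1}E\phi$, a contradiction. □

Next we construct data for which the global Gram matrix acts like the identity at one frequency, while the local Gram matrices have large triangular parts there. For a $q\times q$ circulant $C$ with first column $(C_0,\dots,C_{q-1})$, write $\hat C(\zeta)=\sum_{r=0}^{q-1}C_r\zeta^{-r}$. Put $K_1=\max\{K,4\}$ and
$$\Gamma=\frac{K_1}{12\pi}\ln\Big(1+\frac q{2K_1}\Big),\qquad
\zeta_\psi=\exp\Big(\mathrm i\,\frac{2\pi\lfloor q/4\rfloor+\psi}{q}\Big),\qquad u_\psi=1-e^{-\mathrm i\psi}.$$
If $K\le\sqrt q$, then $\Gamma$ is at least a constant times $K\ln q$. If $K>\sqrt q$, then $\Gamma$ is at least a constant times $K$, and $\ln\ln q=o(\ln K)$. Hence, uniformly in $1\le K\le q$,
$$\Gamma\ge(K\ln q)^{1-o(1)}\qquad(q\to\infty).\tag{14}$$

**Lemma 4.** *Let $q$ exceed a suitable absolute constant, and let $1\le K\le q$. There are real symmetric circulants $C$ and $B$, depending continuously on $(\psi,h)\in[\pi/6,3\pi/2]\times[0,\Gamma/4]$, such that $C$ has unit diagonal, $B$ has zero diagonal, and*
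$$\tfrac12I\preceq C\preceq KI,\qquad-C\preceq B\preceq C,\qquad\hat C(\zeta_\psi)=1,\qquad\hat B(\zeta_\psi)=-\mathrm iu_\psi h.$$

*Proof.* Let $\theta=\arg\zeta_\psi$ and $p=\lceil q/(2K_1)\rceil$. Among the multiples of $2\pi/q$, let $\mathcal I^+$ consist of the $p$ nearest ones below $\theta$, and $\mathcal I^-$ of the $p$ nearest ones above $\theta$. For large $q$, both sets lie in $(0,\pi)$, and we have $\sin\theta\ge1/2$ and $\Gamma\ge4$. Define circulants by
$$C^\pm_r=\frac1p\sum_{\vartheta\in\mathcal I^\pm}\cos(r\vartheta).$$
They have unit diagonal, and their eigenvalues are $0$ and $q/(2p)\le K_1$.

Summing geometric series and using $1/(1-e^{-\mathrm ia})=\frac12-\frac{\mathrm i}2\cot\frac a2$, we obtain
$$\hat C^\pm(\zeta_\psi)=u_\psi\big(\tfrac12-\mathrm iY^\pm\big),\qquad
Y^\pm=\frac1{2p}\sum_{\vartheta\in\mathcal I^\pm}\frac{\sin\theta}{\cos\vartheta-\cos\theta}.$$
The $r$-th nearest point on either side is within $2\pi r/q$ of $\theta$. Since $p\le3q/(2K_1)$,
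$$\pm Y^\pm\ge\frac q{8\pi p}\sum_{r=1}^p\frac1r\ge\Gamma.$$

We also have $1=u_\psi(\frac12-\mathrm iY^0)$, where $Y^0=\frac12\cot\frac\psi2$ satisfies $|Y^0|\le2\le\Gamma/2$. Define $\alpha$ by $\alpha Y^++(1-\alpha)Y^-=Y^0$, and put
$$B=\kappa(C^+-C^-),\qquad\kappa=\frac h{Y^+-Y^-}.$$
Then $\hat B(\zeta_\psi)=-\mathrm iu_\psi h$ and $0\le\kappa\le\frac18$. Moreover,
$$\min\{\alpha,1-\alpha\}\ge\frac{\Gamma}{2(Y^+-Y^-)}\ge2\kappa.$$

If $K\ge4$, take $C=\frac12\big(I+\alpha C^++(1-\alpha)C^-\big)$. The last inequality gives $C\pm B\succeq0$, and the other properties follow from the definition of $\alpha$. If $K<4$, take $C=I$, which works because $\|B\|\le4\kappa\le\frac12$. □

We can now prove the lower bound.

**Theorem 2.** *Fix $G$, $k$ and $\eta\in(0,2)$. There are $q_1$ and $s_1$ such that the following holds for all $q\ge q_1$ and $1\le K\le q$. Every interval of $4lk+1$ consecutive integers in*
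$$\Big[\,s_1,\ (2-\eta)\frac{\ln(K\ln q)}{\ln(1/\rho)}\,\Big]\tag{15}$$
*contains an $s$ for which the cyclic algorithm diverges exponentially for some $A\in\mathcal A(q,K)$ and some $b$. One can require that $A^\top A\succeq\frac12I$, that $x^*=0$, and that all variables start at zero.*

*Proof.* Fix a generic profile $H$ with $\rho_H$ so close to $\rho$ that $\rho_H^s\ge(K\ln q)^{-2+\eta/2}$ throughout (15). Implied constants may depend on $G$, $k$ and $H$. Choose $s$ in the given interval, and a unit vector $\phi=(\phi_i)\in\mathcal Z$, satisfying (7).

*Step 1: a family of instances.* Let $\mathbf e$ be the first coordinate vector of $\mathbb R^k$, and set
$$\Phi_i=\frac{\lambda_{\min}(H)}6\Big(\phi_i\mathbf e^\top+\mathbf e\phi_i^\top-(\mathbf e^\top\phi_i)\mathbf e\mathbf e^\top\Big),\qquad\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_l).$$
The matrices $\Phi_i$ are symmetric, sum to zero, and satisfy $\pm\Phi_i\preceq H_i/2$. The columns of $\Phi U$ lie in $\mathcal Z$, and the first is a fixed multiple of $\phi$. Put
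$$Q=U^\top\Phi E_s\Phi U,\qquad\beta=\|Q\|.$$
The matrix $Q$ is real and symmetric. By (7), $\beta$ is bounded above and below by positive multiples of $\|M^s\|$. Since $\|M^s\|\ge\rho_H^s$, (14) gives $\beta\Gamma^2\ge32$ when $q_1$ is large.

For $(\psi,\omega)$ in the rectangle $\mathcal R=[\pi/6,3\pi/2]\times[1/16,2]$, apply Lemma 4 with $h=\sqrt{\omega/\beta}\le\Gamma/4$. Define
$$A_i=(C\otimes H_i+B\otimes\Phi_i)^{1/2}.$$
The matrix under the square root is positive definite, because
$$\|C^{-1/2}BC^{-1/2}\|\le1,\qquad\|H_i^{-1/2}\Phi_iH_i^{-1/2}\|\le\tfrac12.$$
Moreover $A^\top A=C\otimes I_k$. Hence $A\in\mathcal A(q,K)$ and $A^\top A\succeq\frac12I$.

We claim that, if $s_1$ is large enough, some member of this family satisfies the hypothesis of Lemma 3. Otherwise, there is a sequence of choices $(q,K,s,\phi)$ with $s\to\infty$ for which no member does. Along it, $\beta\to0$. Passing to a subsequence, we may assume that $Q/\beta\to Q_\infty$, a symmetric matrix of norm one. All limits below are taken along this subsequence and are uniform on $\mathcal R$.

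*Step 2: the characteristic equation.* For our data, $PS=UU^\top$ and
$$V=(\hat C(\zeta)-1)H+\hat B(\zeta)\Phi.$$
At $\zeta=\zeta_\psi$, we have $u=u_\psi$ and $V=-\mathrm iu_\psi\sqrt{\omega/\beta}\,\Phi$. We evaluate (13) at $\zeta=(1+\delta)\zeta_\psi$ instead. By continuity and compactness of $\mathcal R$, we can choose $\delta>0$, separately for each term of the sequence, so small that
$$u=u_\psi+o(1),\qquad\sqrt\beta\,V=-\mathrm iu_\psi\sqrt\omega\,\Phi+o(1),\qquad U^\top VU=o(1).\tag{16}$$
The Neumann series gives $E=E_s+O(\beta^2)=O(\beta)$. Thus
$$N:=I+uEV=I+O(\sqrt\beta)$$
is invertible, and $\Theta=N+UU^\top V$.

Consider the $k\times k$ matrix $\Psi=I+U^\top VN^{-1}U$. Using $N^{-1}=I-uN^{-1}EV$ and (16), we find
$$\Psi=I+U^\top VU-uU^\top VN^{-1}EVU=I+\omega u_\psi^3Q_\infty+o(1).\tag{17}$$

*Step 3: a root outside the unit circle.* The matrix $Q_\infty$ has an eigenvalue $\nu\in\{1,-1\}$. The function $1+\nu\omega u_\psi^3$ vanishes at $(\psi,\omega)=(\pi/3,1)$ if $\nu=1$, and at $(\pi,1/8)$ if $\nu=-1$. Both points are interior to $\mathcal R$. At the zero, the partial derivatives with respect to $\omega$ and $\psi$ are
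$$-\frac1\omega\qquad\text{and}\qquad-\frac32\cot\frac\psi2+\frac32\mathrm i.$$
They are linearly independent over $\mathbb R$, so the function has winding number $\pm1$ on a small circle around the zero.

The determinant of $I+\omega u_\psi^3Q_\infty$ is a positive power of this function times a factor that does not vanish near the zero. Its winding number on a sufficiently small circle is therefore nonzero. By (17), the same eventually holds for the continuous function $\det\Psi$. Hence $\det\Psi=0$ at some point $(\psi,\omega)$ inside the circle. We fix this point and the corresponding matrix $A$.

*Step 4: an admissible initialization.* Choose a unit vector $a\in\mathbb C^k$ with $a^\top\Psi=0$, and put $v^\top=a^\top U^\top VN^{-1}$. Then
$$v^\top\Theta=a^\top\Psi U^\top V=0.$$
On the other hand, (16) gives
$$\beta^{-1/2}v^\top E\Phi U=-\mathrm iu_\psi\sqrt\omega\,a^\top Q_\infty+o(1).$$
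By (17), $\omega u_\psi^3a^\top Q_\infty=-a^\top+o(1)$, so the right-hand side is bounded away from zero. Some column $\phi'\in\mathcal Z$ of $\Phi U$ therefore has $v^\top E\phi'\ne0$. Thus $E\phi'\notin\operatorname{im}\Theta$, with $|\zeta|=1+\delta>1$. This contradiction proves the claim.

Lemma 3 now gives a divergent run with $b=0$. Finally, each $A_i$ is invertible, so we may instead choose $b_i$ with $A_i^\top b_i=-(\phi_i',0,\dots,0)$. Then $A^\top b=0$ and $x^*=0$. We can take $y_1^*=-L^\dagger\phi'$ and $y_j^*=0$ for $j>1$. The all-zero initialization has exactly the initial error used in Lemma 3. □

The two theorems determine the answer to Problem 1 to leading order.

**Corollary 1.** *For fixed $G$ and $k$, uniformly in $1\le K\le q$,*
$$s^*(q,K)=(2+o(1))\frac{\ln(K\ln q)}{\ln(1/\rho)}\qquad(q\to\infty).$$
*In particular,*
$$s^*(q,1)\sim\frac{2\ln\ln q}{\ln(1/\rho)},\qquad s^*(q,q)\sim\frac{2\ln q}{\ln(1/\rho)}.$$

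*Proof.* For the upper bound, combine Theorem 1 with (6) and let $\tilde\rho\downarrow\rho$. For the lower bound, apply Theorem 2 to the last $4lk+1$ integers in (15) and let $\eta\downarrow0$. □

## 5. An example with one row per agent

On a fixed graph, the number of rows per agent must grow with $n$. The setting of [4] also allows the network to grow while the local data stay small. We now give an explicit example of this kind. It uses $k=1$, so each message contains two scalars. The matrix is ill-conditioned, and it has entries close to one rather than columns of unit length.

**Theorem 3.** *Let $G$ be a ring with $l$ sufficiently large, let $m=n=q=l$, and let agent $i$ hold row $i$ of $A=\mathbf 1\mathbf 1^\top+\delta I$. For every integer*
$$1\le s\le\frac{l^4\ln l}{64\pi^4}$$
*and every sufficiently small $\delta>0$, the cyclic algorithm diverges exponentially with $b=0$, zero initial estimates and suitable auxiliary vectors.*

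*Proof.* First let $\delta=0$. Then $H=I$, $D=2I$ and
$$V=\Big(\frac u{1-\zeta^{-1}}-1\Big)I.$$
Let $\phi\in\mathcal Z$ be a real eigenvector of $L$ with eigenvalue $2\mu$, where $0<\mu\le1/10$. On the span of $(\phi,0)$ and $(0,\phi)$,
$$F=\begin{bmatrix}3&2\\-2&2\end{bmatrix},\qquad R=2\begin{bmatrix}1&1-\mu\\\mu-1&1\end{bmatrix}.$$
The two eigenvalues of $M$ on this plane solve
$$5(1-\lambda)^2-(1+4\mu)(1-\lambda)+2\mu^2=0.$$
The left-hand side changes sign between $1-\lambda=\mu^2$ and $1-\lambda=4\mu^2$. Using also the sum of the roots, we get
$$\mu^2\le1-\lambda_1\le4\mu^2,\qquad0.72\le\lambda_2\le0.8.$$

Put $\beta_r=\lambda_r^s$ for $r=1,2$. Since $E_0\phi=0$ and $E_1\phi=\phi/5$, we have $E_s\phi=\chi\phi$, where
$$\chi=\frac{\beta_1-\beta_2}{5(\lambda_1-\lambda_2)}\in\Big[\frac{\beta_1}5,\frac54\Big].$$
Summing $E=\sum_{r\ge1}\zeta^{-l(r-1)}E_{rs}$ gives
$$E\phi=\frac{\chi}{(1-\beta_1\zeta^{-l})(1-\beta_2\zeta^{-l})}\,\phi.$$
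The matrix $E$ is symmetric, $\phi^\top PS=0$ and $\phi^\top E\phi\neq0$. So Lemma 3 applies if $\phi^\top\Theta=0$ for some $|\zeta|>1$. This condition is the scalar equation
$$(1-\beta_1\zeta^{-l})(1-\beta_2\zeta^{-l})-\chi u+\frac{\chi u^2}{1-\zeta^{-1}}=0.\tag{18}$$

We next choose $\mu$. The available values are $\mu_r=2\sin^2(\pi r/l)$ for $1\le r\le l/2$, and consecutive values have ratio at most $4$.

- If $\mu_1\le1/(10\sqrt s)$, take the largest $\mu_r$ satisfying this bound. Then $1/1600\le s(1-\lambda_1)\le1/25$.
- Otherwise, take $\mu=\mu_1\le2\pi^2/l^2$. Then $s(1-\lambda_1)\ge1/100$, and $\beta_1\ge e^{-8s\mu^2}\ge l^{-1/2}$.

In both cases, $l^{-1/2}\le\beta_1\le e^{-1/1600}$. Therefore $p=(1-\beta_1)(1-\beta_2)$ is bounded below by a positive absolute constant, and
$$\kappa=\sqrt{2\pi p/(\chi l)}=O(l^{-1/4}).$$

Substitute $\zeta=\exp\big((2\pi\mathrm i+\kappa v)/l\big)$. As $l\to\infty$, uniformly in $s$ and in $|v|\le2$, we have
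$$u=\kappa v(1+o(1)),\qquad1-\zeta^{-1}=\frac{2\pi\mathrm i}l(1+o(1)).$$
The left-hand side of (18) is thus $p(1-\mathrm iv^2)+o(1)$. By Rouché's theorem, it has a zero near $v=e^{-\mathrm i\pi/4}$. This zero has positive real part, so $|\zeta|>1$, and Lemma 3 gives exponential growth for $\delta=0$.

The linear map describing one sweep on $\mathcal X^q$ depends continuously on $\delta$. Choose a circle of radius greater than one that separates its unstable eigenvalues at $\delta=0$ from the others. The spectral projection of the initial state onto the exterior of this circle is nonzero at $\delta=0$, and hence for small $\delta>0$. So the state still grows exponentially. The estimates do too, because by (3) and Lemma 1, estimates of size $O(a^t)$ with $a\ge1$ produce states of size $O(a^t)$. Finally, $A$ is nonsingular for $\delta>0$. □

## 6. Discussion and conclusion

On a fixed graph and for block-normalized data, the practical convergence result of [4] can be strengthened to exact convergence with a finite inner loop. The safe length depends neither on the target accuracy nor on the least singular value. Under the cyclic schedule, however, it cannot be made independent of the number of blocks, even for orthonormal columns and an exact initial estimate. Our examples are consistent with Theorem 2 of [4]. They show that its hypothesis of uniformly bounded inner errors does not follow from fixing the number of iterations.

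Several questions remain. Theorem 2 gives a failing length in every window of bounded size within (15), which is what Problem 1 requires, but it does not exclude particular shorter lengths that happen to work. The lower bounds concern the cyclic schedule, and other schedules may have smaller thresholds. Finally, the $o(1)$ term in Corollary 1 depends on the graph and the block size. Theorem 3 shows that the cost can be large when the network grows with the problem, and a sharp bound in that regime is open.
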